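# HOW MANY FULL-PRECISION STEPS DOES A QUANTIZED DIFFUSION MODEL NEED? A FOURTH-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal quantization runs most denoiser evaluations at low precision and a few at high precision. We determine, up to logarithmic factors, how few are enough. Suppose that a quantized noise predictor is, with high probability, within Euclidean distance $\beta\le d^{1/4}$ of the true one. Then $\widetilde O(\beta d^{1/4})$ full-precision calls and $\widetilde O(d)$ quantized calls sample any Gaussian-smoothed bounded distribution on $\mathbb R^d$ to high accuracy in total variation. No Lipschitz assumption is needed. Conversely, every algorithm aiming at an error well below $\min\{1,\beta\}$ needs $\widetilde\Omega(\beta d^{1/4})$ full-precision calls, even when quantized calls are free. Given several precisions, one randomized policy obeys this law at all of them simultaneously. The high-probability certificate is essential: with only a constant bound on the integrated mean-square error, $\widetilde\Omega(\sqrt d)$ full-precision calls remain necessary.

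## 1 INTRODUCTION

A diffusion model produces one sample through many evaluations of a large denoiser. Quantization makes each evaluation cheaper, at the price of changing the output. Temporal quantization seeks a compromise by reserving high precision for selected steps (He et al., 2023; Lewandowski et al., 2026).

Anonymous (2026) put this choice on a certified footing. They bound the one-step error of each quantization action, propagate the bounds through local Lipschitz constants, and choose the schedule with the smallest terminal radius under a budget. Two issues remain. First, the radius can be a poor guide to the generated distribution. On CIFAR-10 their schedule lowers the terminal error while FID rises from 5.9 to 14.4, and they leave FID certification open. Second, minimizing an upper bound over schedules does not reveal how much precision the task requires. We therefore ask: *given a certified low-precision denoiser, how many high-precision evaluations are needed to generate the correct distribution?*

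Existing query bounds do not answer this. With a single accurate denoiser, the optimal number of calls is $\widetilde\Theta(\sqrt d)$ (Xun & Price, 2026; Wang & Zhang, 2026). The upper bound requires an accurate denoiser throughout, and the lower bound charges for every call.

We show that a certified quantized model changes the exponent. Our contributions are as follows.

- **A policy with a distributional certificate.** For arbitrary bounded data, our policy makes $\widetilde O(\beta d^{1/4})$ calls that are more precise than $\beta$, for every error level $\beta$ in the library at once (Theorem 4.1). Its output is certified in total variation, and hence in population FID.
- **A matching lower bound.** No adaptive or randomized policy does better, however it uses the cheaper actions (Theorem 4.2). The proof constructs a distribution with nearly $\sqrt d$ hidden parameters, of which a score query reveals at most one.
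- **The role of the assumptions.** A mean-square guarantee cannot replace the certificate (Proposition 5.1). For Lipschitz denoisers, the high-precision count has no polynomial dependence on dimension (Proposition 5.2).

## 2 RELATED WORKS

### 2.1 Query Complexity of Diffusion Models

Benton et al. (2024) obtain nearly linear step counts by exploiting the martingale structure of the denoiser. Chen et al. (2026) reach high accuracy with $\widetilde O(d)$ calls through first-order rejection sampling. We use their acceptance rule and their Gaussian interpolation path.

For data in a cube, Wang & Zhang (2026) show that score error $E\le c\delta$ and KL error $\delta^2$ cost $\widetilde\Theta(\sqrt d+dE^2/\delta^2)$ calls; see also arXiv:2612.31494. Our quantized denoiser may have error far above the target accuracy.

Xun & Price (2026) prove their $\widetilde\Omega(\sqrt d)$ bound by hiding a random codebook behind an information-density threshold. Our construction uses such thresholds too, combined with secret sharing (Shamir, 1979) and soft covering (Wyner, 1975). Their $d^{1/4}$ bound for one oracle with subexponential errors is a different statement, since it counts all calls.

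### 2.2 Combining Cheap and Accurate Denoisers

Speculative sampling drafts with a cheap model and verifies each drafted step with the accurate one, which saves sequential rounds (De Bortoli et al., 2025). Jacot (2026) randomizes over denoisers of increasing accuracy to reduce the cost of approximating a trajectory. Randomized telescoping sums of this kind appear in Rhee & Glynn (2015). Checking a nearly correct proposal only rarely is the classical squeeze principle (Devroye, 1986). We borrow both ideas. The new content is the sharp dependence on dimension, in both directions.

## 3 PROBLEM FORMULATION AND PRELIMINARIES

### 3.1 Problem Formulation

Let $X_0\sim\mu$ and $X_t=X_0+w_t$, where $w$ is an independent Brownian motion in $\mathbb R^d$. Write $p_t$ for the density of $X_t$, and define
$$s_t=\nabla\log p_t,\qquad m_t(x)=x+ts_t(x)=\mathbb E[X_0\mid X_t=x],\qquad \mathrm{mmse}(t)=\mathbb E\|X_0-m_t(X_t)\|^2 .$$
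The target is $p_1$. Any other positive stopping noise reduces to this case by rescaling.

**Assumption 3.1 (Bounded Data).** *The law $\mu$ is supported in the ball of radius $R$ about the origin. For a known $d_\star\in\{1,\dots,d\}$, we have $\mathrm{mmse}(t)\le d_\star t$ for all $t\ge1$.*

The choice $d_\star=d$ is always allowed. Fix $\varepsilon\in(0,1)$ and
$$\Lambda\ge C_0\log\big(2d(1+R)/\varepsilon\big),$$
where $C_0$ is a large absolute constant. Tildes hide powers of $\Lambda$.

An *action* is a Borel function $(t,x)\mapsto v_t(x)\in\mathbb R^d$. It has *certificate $\beta$* if
$$\mathbb P\big(\sqrt t\,\|v_t(X_t)-s_t(X_t)\|>\beta\big)\le e^{-\Lambda}\qquad\text{for every }t\ge1. \tag{1}$$
Since $-\sqrt t\,s_t$ is the ideal noise predictor, $\beta$ bounds the noise-prediction error. The error may be biased and discontinuous.

**Assumption 3.2 (Certified Library).** *The actions $s^0,\dots,s^J$, with $J\ge1$, have known certificates satisfying $\beta_j\le\beta_{j-1}/2$ and $\beta_J=e^{-\Lambda}$.*

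We call $s^J$ *full precision*. The case $J=1$ is one quantized model and one full-precision model.

A *policy* is a randomized algorithm that calls actions at adaptively chosen $(t,x)$ and halts almost surely. Its other computation is free and exact. It is *valid* if its output is within total variation $\varepsilon$ of $p_1$ on every instance satisfying the assumptions. Let $\mathsf C_0$ count its calls to $s^0$, and let $\mathsf C_{>j}$ count its calls to $s^{j+1},\dots,s^J$. Our goal is the smallest worst-case value of $\mathbb E\,\mathsf C_{>j}$ over valid policies.

### 3.2 Mathematical Preliminaries: Poisson Acceptance

The following rule is from Chen et al. (2026), with roots in Beskos & Roberts (2005).

**Lemma 3.3.** *Draw $z\sim Q$ and an independent $M\sim\mathrm{Poisson}(4)$. Draw conditionally i.i.d. variables $V_1,\dots,V_M\in[-2,2]$ with mean $\bar\ell(z)$. Accept $z$ with probability $\prod_i(2+V_i)/4$, and repeat until acceptance. Each trial succeeds with probability at least $e^{-4}$, and the output law is proportional to $e^{\bar\ell}Q$.*

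Indeed, given $z$, the acceptance probability is $\mathbb E[((2+\bar\ell)/4)^M]=e^{\bar\ell-2}$.

## 4 METHOD

### 4.1 Temporal Quantization Policy with Distributional Certification

Assume $\beta_0\le d_\star^{1/4}$. For a large absolute constant $C_1$, set
$$\rho=\frac1{\Lambda\sqrt{d_\star}},\qquad B=\frac{C_1d}{\sqrt{d_\star}},\qquad r_j=\beta_{j-1}\sqrt\rho,\qquad t_k=(1+\rho)^k .$$
Let $N$ be the least integer with $t_N\ge e^{3\Lambda}$. The policy starts from $\mathcal N(0,t_NI)$ and descends through the blocks $[t_k,t_{k+1}]$. In one block, write $t=t_k$ and $h=\rho t$, and let $y$ be the current state at level $t+h$.

**Draft.** Put $n_0=\lceil B\Lambda^2\rceil$, $\eta=h/n_0$ and $x_0=y$. Run the coarsest model:
$$x_{l+1}\sim\mathcal N(x_l+\eta b_l,\eta I),\qquad b_l=s^0_{t+h-l\eta}(x_l),\qquad 0\le l<n_0 .$$
Write $z=(x_0,\dots,x_{n_0})$ and $x=x_{n_0}$.

**Probe.** A probe $\omega=(\alpha,u,Z)$ has independent components: $\alpha$ is uniform on $[0,\pi/2]$, $\sqrt{u/h}$ is uniform on $[0,1]$, and $Z\sim\mathcal N(0,I)$. Define
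$$U=x+(y-x)\cos\alpha+\sqrt h\,Z\sin\alpha,\qquad \dot U=\partial_\alpha U,\qquad W=x+\sqrt u\,Z,\qquad g=\frac{t\,s^0_t(x)-\sqrt u\,Z}{t+u}.$$
For an action $v$, abbreviate $v(U)=v_{t+h}(U)$ and $v(W)=v_{t+u}(W)$. Set
$$T(v)=\tfrac\pi2\langle v(U),\dot U\rangle-2\sqrt h\,\langle v(W),Z\rangle-\sqrt{hu}\,\big(\|v(W)\|^2+\|g\|^2\big), \tag{2}$$
$$D_0=T(s^0),\qquad D_j=T(s^j)-T(s^{j-1}),\qquad A=\min\big\{B,\ 1+h\|s^0(W)-g\|^2\big\}.$$
The weight $A$ uses only the coarsest model. So does the explicit quantity
$$\ell_0(z)=\mathbb E_\omega\big[\sqrt{hu}\,\|g\|^2\big]-\sum_l\Big(\langle b_l,x_{l+1}-x_l\rangle-\tfrac\eta2\|b_l\|^2\Big).$$

**Check.** One check of the draft consists of three steps.

1. Let $\widehat A$ be the average of $A$ over $\lceil B\Lambda\rceil$ independent probes. Set $n=\lceil\Lambda^2B\widehat A\rceil$.
2. Draw $n$ fresh probes. Independently upgrade each to at most one precision $j\in\{1,\dots,J\}$, choosing $j$ with probability $\pi_j=\Lambda^2r_jA/n$. Its value is $S=D_0+D_j/\pi_j$ if upgraded to $j$, and $S=D_0$ otherwise.
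3. Add $\ell_0(z)$ to the average of the $n$ values, and clip to $[-2,2]$. Call the result $V$.

Step 2 is well defined because $\sum_j\pi_j\le\sum_jr_j\le2\Lambda^{-1/2}\le1$.

**Accept.** Apply Lemma 3.3 with these drafts and checks. Move to the endpoint $x$ of the accepted draft.

**Theorem 4.1 (Certified Sampling with Few Precise Calls).** *Suppose that Assumptions 3.1 and 3.2 hold and $\beta_0\le d_\star^{1/4}$. The policy above is valid, and*
$$\mathbb E\,\mathsf C_0\le C\Lambda^4d,\qquad \mathbb E\,\mathsf C_{>j}\le C\Lambda^{7/2}\,\beta_j\,d_\star^{1/4}\quad\text{for every }0\le j<J .$$

*Sketch of Proof.* The full proof is in Appendices B and C. It has three steps.

- First, the log-likelihood ratio of an entire draft equals $\ell_0+\mathbb E_\omega T(s)$. It can therefore be estimated without revisiting the individual drafted steps.
- Second, changing precision changes $T$ by at most about $r_j\sqrt A$. The weight $A$ can be large near a transition between modes, but the coarse model can compute it. Upgrading in proportion to $r_jA$ keeps the estimate concentrated.
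- Finally, the denoiser is a reverse martingale, so the expected weights of all blocks sum to $\widetilde O(\sqrt{d_\star})$. Multiplying by $r_{j+1}\le\beta_jd_\star^{-1/4}$ gives the count.

### 4.2 Matching Lower Bound for All Policies

**Theorem 4.2 (Necessary Number of Precise Calls).** *There are absolute constants $c,C>0$ with the following property. Let $d_\star\ge C\Lambda^3$, $R\ge\sqrt{d_\star}$ and $0\le j<J$. Put $\beta=\min\{\beta_j,d_\star^{1/4}\}$, and suppose $\varepsilon\le c\min\{1,\beta\Lambda^{-3/2}\}$. Every valid policy has an instance on which*
$$\mathbb E\,\mathsf C_{>j}\ge c\,\Lambda^{-9/4}\,\beta\,d_\star^{1/4}.$$
*No restriction is placed on the number of calls to $s^0,\dots,s^j$.*

*Sketch of Proof.* The full proof is in Appendix D.

- First, we encode $K\approx\sqrt{d_\star}$ binary labels by secret sharing with increasing thresholds. At a typical noisy point, the earlier labels can be decoded and the later ones are hidden. Only one label is in transition.
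- Second, biasing each label by $\pm r$ changes the denoiser by only about $r\sqrt K$. For $r\approx\beta/\sqrt K$, the coarse actions can ignore all biases. A precise call reveals one bias.
- Finally, a correct sample must correlate with the signs of the biases. This requires reading about $rK\approx\beta d_\star^{1/4}$ of them.

## 5 CONSEQUENCES

**Bits.** Take $d_\star=d$, and suppose that a $b$-bit model has certificate $\beta=\sqrt d\,2^{-b}$. In the range of the two theorems, the optimal number of calls using more than $b$ bits is
$$\widetilde\Theta\big(d^{3/4}\,2^{-b}\big),\qquad b\ge\tfrac14\log_2d .$$
Each extra bit halves this count. With fewer than $\frac14\log_2d$ bits, $\widetilde\Omega(\sqrt d)$ more precise calls are still needed in the worst case.

**FID certification.** Let a feature map have norm at most $F$. Population FID is at most the squared $2$-Wasserstein distance between the feature laws (Gelbrich, 1990). By maximal coupling, the output of Theorem 4.1 has population FID at most $4F^2\varepsilon$ relative to $p_1$.

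**The certificate matters.** With $\beta_0=1$, Theorem 4.1 uses $\widetilde O(d_\star^{1/4})$ precise calls. The usual mean-square guarantee does not allow this.

**Proposition 5.1.** *Let $J=1$, and replace the certificate of $s^0$ by $\int_1^\infty\mathbb E\|s^0_t(X_t)-s_t(X_t)\|^2dt\le1$. If $d_\star\ge C\Lambda^3$, $R\ge\sqrt{d_\star}$ and $\varepsilon\le1/16$, every valid policy has an instance with $\mathbb E\,\mathsf C_{>0}\ge c\Lambda^{-3/2}\sqrt{d_\star}$.*

**Lipschitz denoisers.** In a trajectory certificate, Lipschitz constants multiply across steps. Here they enter the cost through a square root.

**Proposition 5.2.** *Suppose in addition that $m_t$ is $L$-Lipschitz for all $t\ge1$, where $L\in[1,\sqrt d]$ is known and $\beta_0\le\sqrt L$. There is a policy, valid on these instances, with $\mathbb E\,\mathsf C_0\le C\Lambda^4d^2$ and $\mathbb E\,\mathsf C_{>j}\le C\Lambda^{7/2}\beta_j\sqrt L$ for every $j<J$.*

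Both propositions are proved in Appendix E.

## 6 CONCLUSION

Removing a certified quantization error $\beta$ costs $\widetilde\Theta(\beta d^{1/4})$ more precise evaluations in the worst case. One randomized policy attains this rate at every precision.

These are oracle bounds, and we report no experiments. Full precision must approximate the true score to inverse-polynomial accuracy. The guarantee concerns the output law rather than a fixed seed, and the cost of switching precision is not modeled. We do not claim that the $\widetilde O(d)$ coarse calls are optimal. Their tradeoff with the number of precise calls remains open.

## A NOTATIONS IN THEORETICAL ANALYSIS

The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. A quantity is *negligible* if it is at most $C(d\Lambda)^Ce^{-c\Lambda}$. This property survives square roots and multiplication by polynomials in $d\Lambda$. We choose $C_0$ last, so that each of the finitely many negligible bounds below is at most $\varepsilon/2$.

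In Appendices B and C we have $J\le C\Lambda$, $N\le C\Lambda/\rho$, $n\le\Lambda^2B^2+1$ and $\beta_0^2\rho\le1/\Lambda$.

Fix a block. Let $Q_y$ be the law of a draft started at $y$. Let $P_y$ be the law of $(X_{t+h-l\eta})_{l\le n_0}$ given $X_{t+h}=y$. Write $P$ and $Q$ for their mixtures over $y\sim p_{t+h}$, and put $\ell=\log(dP_y/dQ_y)$.

Since $\mu$ has bounded support and $t\ge1$, the function $\log p_t$ is smooth with polynomially growing derivatives. This justifies the differentiations below.

## B PROPERTIES OF A PROBE

The first lemma collects known facts. Part (c) is an instance of the sub-Gaussianity of gradients of smooth potentials (see Altschuler & Chewi, 2024).

**Lemma B.1.** *Let $x\sim p_t$ and $W=x+\sqrt u\,Z$, where $Z$ is an independent standard Gaussian.*

*(a) $\mathbb E\,e^{t\|s_t(x)\|^2/4}\le2^{d/2}$.*

*(b) $\mathbb E[s_t(x)\mid W]=s_{t+u}(W)$, and $\mathbb E\|m_{t+u}(W)-m_t(x)\|^2=\mathrm{mmse}(t+u)-\mathrm{mmse}(t)$.*

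*(c) $\mathbb E\big[e^{\langle\lambda,\,Z+\sqrt u\,s_t(x)\rangle}\mid W\big]\le e^{(1+u/t)\|\lambda\|^2/2}$ for all $\lambda\in\mathbb R^d$.*

*Proof.* For (a), $-\sqrt t\,s_t(x)$ is a conditional expectation of a standard Gaussian, so Jensen's inequality applies.

For (b), differentiate $p_{t+u}=p_t*\mathcal N(0,uI)$ to get the first identity. The second follows from $m_{t+u}(W)=\mathbb E[m_t(x)\mid W]$ and orthogonality.

For (c), the conditional density of $Z$ is $e^{-\Phi}$, where $\Phi(\zeta)=\|\zeta\|^2/2-\log p_t(W-\sqrt u\,\zeta)+\text{const}$. Thus $\nabla\Phi(Z)=Z+\sqrt u\,s_t(x)$. Since $\nabla^2\log p_t=t^{-2}\mathrm{Cov}(X_0\mid X_t)-I/t$, we have $\nabla^2\Phi\preceq(1+u/t)I$. Therefore
$$1=\int e^{-\Phi(\zeta-\lambda)}d\zeta\ge e^{-(1+u/t)\|\lambda\|^2/2}\int e^{\langle\lambda,\nabla\Phi(\zeta)\rangle}e^{-\Phi(\zeta)}d\zeta .\qquad\square$$

The next lemma uses a finite-interval form of the pointwise likelihood identity of Kong et al. (2023).

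**Lemma B.2 (Unbiasedness).** *For every draft, $\ell(z)=\ell_0(z)+\mathbb E_\omega T(s)$.*

*Proof.* The density of $P_y$ is $p_t(x)/p_{t+h}(y)$ times the product of the $\mathcal N(0,\eta I)$ densities of the increments. Hence
$$\ell(z)=\log p_t(x)-\log p_{t+h}(y)-\sum_l\Big(\langle b_l,x_{l+1}-x_l\rangle-\tfrac\eta2\|b_l\|^2\Big). \tag{3}$$
Let $H(u)=\mathbb E_Z\log p_{t+u}(x+\sqrt u\,Z)$. The heat equation gives $\partial_t\log p=\frac12(\operatorname{div}s+\|s\|^2)$. With Gaussian integration by parts,
$$H'(u)=\mathbb E_Z\big[\operatorname{div}s(W)+\tfrac12\|s(W)\|^2\big]=\mathbb E_Z\big[u^{-1/2}\langle s(W),Z\rangle+\tfrac12\|s(W)\|^2\big].$$
The variable $u$ has density $1/(2\sqrt{hu})$ on $(0,h)$, so
$$\mathbb E_\omega\big[2\sqrt h\,\langle s(W),Z\rangle+\sqrt{hu}\,\|s(W)\|^2\big]=H(h)-\log p_t(x).$$
Integrating in $\alpha$ gives $\mathbb E_\omega\frac\pi2\langle s(U),\dot U\rangle=H(h)-\log p_{t+h}(y)$. Subtract these two identities and compare with (2) and (3). □

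Put $s^{J+1}=s$ and $r_0=\sqrt B$. This defines $D_{J+1}$, and $r_{J+1}\le e^{-\Lambda}$.

**Lemma B.3 (Computable Envelope).** *Let $z\sim P$ and draw an independent probe. The event*
$$\mathcal G=\big\{|D_j|\le Cr_j\sqrt{\Lambda A}\ \text{ for all }0\le j\le J+1\big\}$$
*fails with negligible probability. Moreover,*
$$\mathbb E_PA\le C+2\rho\,\frac{\mathrm{mmse}(t+h)-\mathrm{mmse}(t)}t. \tag{4}$$

*Proof.* Define $\bar g=(ts_t(x)-\sqrt u\,Z)/(t+u)$. Direct substitution gives
$$Z+\sqrt u\,\bar g=\frac t{t+u}\big(Z+\sqrt u\,s_t(x)\big),\qquad s(W)-\bar g=\frac{m_{t+u}(W)-m_t(x)}{t+u}. \tag{5}$$
Condition on $(\alpha,u)$. Then $x\sim p_t$, $W\sim p_{t+u}$ and $U\sim p_{t+h}$. Also $\dot U\sim\mathcal N(0,hI)$ is independent of $U$. By (1), (5) and Lemma B.1, the following hold outside an event of negligible probability.

- Every action meets its certificate at $x$, $U$ and $W$.
- The norms of $s_t(x)$, $s(U)$, $s(W)$ and $Z/\sqrt t$ are at most $C\sqrt{d\Lambda/t}$.
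- For $f=s^0$ and every $f=s^j-s^{j-1}$ with $1\le j\le J+1$,
$$|\langle f(U),\dot U\rangle|\le C\sqrt{h\Lambda}\,\|f(U)\|,\qquad |\langle f(W),Z+\sqrt u\,\bar g\rangle|\le C\sqrt\Lambda\,\|f(W)\| .$$

Assume all three. Since $\sqrt h\,\|g-\bar g\|\le\beta_0\sqrt\rho\le1$, the last inequality also holds with $g$ in place of $\bar g$. Further, $1+h\|s^0(W)-g\|^2\le1+C\rho d\Lambda\le B$ for large $C_1$, so the minimum defining $A$ is inactive. Completing the square in (2),
$$T(v)=\tfrac\pi2\langle v(U),\dot U\rangle-2\sqrt h\,\langle v(W),Z+\sqrt u\,g\rangle-\sqrt{hu}\,\|v(W)-g\|^2 .$$
For $v=s^0$ this gives $|D_0|\le C\sqrt{\Lambda B}+A\le C\sqrt{\Lambda BA}$, because $1\le A\le B$.

For $j\ge1$, the field $f=s^j-s^{j-1}$ satisfies $\sqrt h\,\|f\|\le2r_j$ at $U$ and $W$. The two linear terms thus contribute at most $Cr_j\sqrt\Lambda$ to $|D_j|$. The quadratic term contributes at most
$$h\|f(W)\|\big(\|s^j(W)-g\|+\|s^{j-1}(W)-g\|\big)\le2r_j(2\sqrt A+4).$$
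This proves the first claim.

When $s^0$ meets its certificate at $x$ and $W$, we have $A\le1+8\beta_0^2\rho+2h\|s(W)-\bar g\|^2$. Otherwise $A\le B$. Now (4) follows from (5), Lemma B.1(b) and the monotonicity of $\mathrm{mmse}$. □

## C PROOF OF THEOREM 4.1

We first show that a draft is within a constant factor of the true law, in both directions.

**Lemma C.1.** *Both $P(|\ell|>1)$ and $Q(|\ell|>1)$ are negligible.*

*Proof.* Extend $P$ and $Q$ to continuous paths $(\chi_v)_{0\le v\le h}$ with unit diffusion coefficient. Under $P$, the drift is $\sigma_v=s_{t+h-v}(\chi_v)$, by time reversal (Haussmann & Pardoux, 1986). Under $Q$, it is $b(v)=b_l$ on $[l\eta,(l+1)\eta)$.

By Lemma B.1(b), $\sigma$ is a continuous $P$-martingale. Lemma B.1(a) and Doob's inequality give $\sup_v\|\sigma_v\|^2<K_0:=Cd\Lambda/t$, except with probability $e^{-\Lambda}$. Stop $\sigma$ when its squared norm reaches $K_0$, and replace it by zero if it starts above $K_0$. Call the result $\tilde\sigma$, and put
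$$I_l=\int_{l\eta}^{(l+1)\eta}\|\tilde\sigma_v-\tilde\sigma_{l\eta}\|^2dv .$$
Then $I_l\le4\eta K_0$. Orthogonality of increments gives $\mathbb E[\sum_{l'\ge l}I_{l'}\mid\mathcal F_{l\eta}]\le\eta K_0$.

Cut the sequence $(I_l)$ whenever the sum since the last cut exceeds $2\eta K_0$. Each piece has sum at most $6\eta K_0$. By Markov's inequality, each further cut has conditional probability at most $1/2$. Thus, outside a negligible event, $\sum_lI_l\le C\Lambda\eta K_0\le C/\Lambda$. Adding the certificates at the $n_0$ grid points, we obtain an absolute constant $C'$ such that
$$\int_0^h\|b(v)-\sigma_v\|^2dv<C'/\Lambda$$
outside a $P$-negligible event.

Let $M_v=\int_0^v\langle b-\sigma,dw\rangle$, where $w$ is the driving Brownian motion under $P$. Let $\tau$ be the first time $\langle M\rangle$ reaches $C'/\Lambda$, capped at $h$. By Girsanov's theorem, $dQ/dP=\exp(M_\tau-\frac12\langle M\rangle_\tau)$ on $\mathcal F_\tau$. This density has second moment at most $e^{C'/\Lambda}$.

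Let $E=\{\langle M\rangle_\tau<C'/\Lambda,\ |M_\tau|\le1/4\}$. The exponential martingale inequality shows that $P(E^c)$ is negligible. By Cauchy–Schwarz, so is $Q(E^c)$. On $E$, we have $\tau=h$ and the density lies in $[e^{-1/2},e^{1/2}]$. Hence, for a negligible $\delta$ and every event $H$,
$$P(H)\le e^{1/2}Q(H)+\delta,\qquad Q(H)\le e^{1/2}P(H)+\delta .$$
For $H=\{\ell>1\}$ we also have $Q(H)\le e^{-1}P(H)$, so both probabilities are at most $3\delta$. The event $\{\ell<-1\}$ is symmetric. □

**Lemma C.2.** *Let $\bar\ell(z)=\mathbb E[V\mid z]$. There is a set $\mathcal T$ of drafts such that $P(\mathcal T^c)$, $Q(\mathcal T^c)$ and $\sup_{\mathcal T}|\bar\ell-\ell|$ are negligible.*

*Proof.* Put $\ell^\circ=\ell_0+\mathbb E_\omega[T(s^J)\mathbf 1_{\mathcal G}]$. By Lemma B.2,
$$|\ell^\circ-\ell|\le Ce^{-\Lambda}\sqrt{\Lambda B}+\mathbb E_\omega\big[|T(s)|\mathbf 1_{\mathcal G^c}\big].$$
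Restricted to the event that $s^0$ meets its certificate at $x$, the second moment of $T(s)$ under $P$ is at most $Cd^2$, by Lemma B.1(a). Apply Cauchy–Schwarz, Markov's inequality, and Lemmas B.3 and C.1. For some negligible $\delta\le1/2$, the set
$$\mathcal T=\{z:\ |\ell|\le1,\ \ |\ell^\circ-\ell|\le\delta,\ \ \mathbb P_\omega(\mathcal G^c)\le\delta\}$$
has a $P$-negligible complement. Also $Q(\mathcal T^c)\le eP(\mathcal T^c)+Q(|\ell|>1)$ is negligible.

Fix $z\in\mathcal T$, and let $\bar A=\mathbb E_\omega A\in[1,B]$. Chernoff's bound gives $\widehat A\ge\bar A/2$, except with probability $e^{-\Lambda/8}$. Define
$$V^\circ=\ell_0+\frac1n\sum_{i\le n}S_i\mathbf 1_{\mathcal G_i}.$$
Given $n$, the summands are i.i.d., and telescoping shows that $V^\circ$ has mean $\ell^\circ$. On $\mathcal G$, for $1\le j\le J$,
$$\frac{|D_0|}n\le C\Lambda^{-3/2},\qquad\frac{|D_j|}{n\pi_j}\le C\Lambda^{-3/2},\qquad\frac{D_j^2}{n\pi_j}\le\frac{Cr_j}\Lambda. \tag{6}$$
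If $\widehat A\ge\bar A/2$, the variance of $V^\circ$ is therefore at most
$$\frac{C\Lambda B\bar A}n+\frac C\Lambda\sum_{j=1}^Jr_j\le\frac C\Lambda .$$
Bernstein's inequality gives $|V^\circ-\ell^\circ|\le1/2$, except with probability $2e^{-c\Lambda}$.

When this holds and all $n$ probes lie in $\mathcal G$, no clipping occurs and $V=V^\circ$. Thus $\mathbb P(V\ne V^\circ\mid z)$ is negligible. Finally, $|V|\le2$, and $|V^\circ|\le Cn$ by (6) and $|\ell^\circ|\le3/2$. Hence $|\bar\ell-\ell^\circ|$ is negligible. □

*Proof of Theorem 4.1.* We begin with accuracy. By Lemma 3.3, the accepted draft has law $\widehat P_y\propto e^{\bar\ell}Q_y$. Normalizing at most doubles the $L^1$ distance to a probability density. Hence
$$\mathbb E_{y\sim p_{t+h}}\mathrm{TV}(\widehat P_y,P_y)\le\int|e^{\bar\ell}-e^\ell|\,dQ\le e^2\sup_{\mathcal T}|\bar\ell-\ell|+e^2Q(\mathcal T^c)+P(\mathcal T^c),$$
which is negligible. The initialization error is at most $R/\sqrt{t_N}\le e^{-\Lambda/2}$. Summing over blocks, the state at every level $t_k$ is within negligible total variation of $p_{t_k}$. In particular, the policy is valid.

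Next we count calls. Given a draft, the draft and its checks make at most $C\Lambda^2B\bar A$ expected calls to $s^0$. For $j\ge1$, the action $s^j$ is called twice when a probe is upgraded to $j$ or $j+1$, and at no other time. This gives at most $C\Lambda^2r_j\bar A$ expected calls. By Wald's identity, repeating drafts multiplies expected costs by at most $e^4$.

Under the policy's actual law of $y$, followed by $Q_y$, the mean of $\bar A$ is at most $e\,\mathbb E_PA+1$. This follows from Lemma C.1, the accuracy just proved, and $A\le B$.

Put $a_k=\mathrm{mmse}(t_k)/t_k\in[0,d_\star]$. By (4),
$$\sum_{\text{blocks}}\mathbb E_PA\le CN+2\rho\sum_{k<N}\big((1+\rho)a_{k+1}-a_k\big)\le CN+2\rho d_\star(1+\rho N)\le C\Lambda^2\sqrt{d_\star}.$$
So $s^0$ receives at most $C\Lambda^4d$ expected calls, and $s^j$ receives at most $C\Lambda^{7/2}\beta_{j-1}d_\star^{1/4}$. Summing the geometric sequence of certificates completes the proof. □

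## D PROOF OF THEOREM 4.2

Notation introduced here is local to Appendices D and E. Data coordinates that are identically zero have a known score, so we may take $d=d_\star$. The main work is the following proposition.

**Proposition D.1 (One Parameter per Query).** *Let $d\ge C\Lambda^3$. There are an integer $K\asymp\sqrt d\,\Lambda^{-3/2}$, a number $G\asymp\sqrt K\Lambda^{3/2}$ with $G\ge d^{1/4}$, and a Markov kernel from $\{\pm1\}^K$ to the ball of radius $\sqrt d$, with the following properties. For $\theta\in[-\frac12,\frac12]^K$, let $\mu_\theta$ be the output law when the input labels $\xi_l$ are independent with means $\theta_l$.*

*(a) A map $\widehat\xi$, independent of $\theta$, satisfies $\mathbb P(\widehat\xi(X_1)\ne\xi)\le e^{-\Lambda}$.*

*(b) An action $s^{\mathrm{hi},\theta}$ has certificate $e^{-\Lambda}$ for $\mu_\theta$. Its value at $(t,x)$ depends on at most one coordinate of $\theta$, whose index is determined by $(t,x)$.*

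*(c) An action $s^{\mathrm{lo}}$, independent of $\theta$, has certificate $8G\|\theta\|_\infty+e^{-\Lambda}$ for $\mu_\theta$.*

### D.1 Construction

Choose a prime $q$ with $C_2\Lambda\le\log q\le C_2\Lambda+1$. Call a quantity *tiny* if it is at most $Cd^Cq^{-c}$, with constants independent of $C_2$. For a large absolute $C_2$, all tiny bounds below are at most $e^{-3\Lambda}$. Set
$$\Delta=4\lceil\log q\rceil,\qquad K=\big\lfloor\sqrt{d/(8\Delta^3)}\big\rfloor,\qquad n=\Delta K,\qquad D=8n\Delta .$$
Then $K\ge1$, $nD\le d$ and $n<q$.

Given $\xi$, draw independent polynomials $f_1,\dots,f_K$ over $\mathbb F_q$. The polynomial $f_l$ is uniform subject to $\deg f_l<\Delta l$ and $f_l(0)=\xi_l$. Any $\Delta l$ of its values determine it. Its values at fewer than $\Delta l$ distinct nonzero points are independent and uniform.

For $1\le i\le n$, form the message
$$M_i=\big(f_1(i),\dots,f_K(i),\ i\text{ fresh uniform symbols}\big)\in\mathbb F_q^{K+i}.$$
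Each single message is uniform, whatever $\xi$ is. A codebook $\varphi_i$ maps these messages to the sphere of radius $\sqrt D$ in $\mathbb R^D$. The data point $X$ consists of the $n$ *shares* $X^i=\varphi_i(M_i)$, padded with zeros. We first draw all codewords independently and uniformly, and fix them in Section D.2.

Fix $a\in(0,1]$, and observe $Y^i=aX^i+Z^i$ with standard Gaussian noise. This is $X_t/\sqrt t$ for $a=t^{-1/2}$. Let $\phi$ be the standard Gaussian density on $\mathbb R^D$. Write $\mathbb E_x$ for the average over the sphere, and put $\bar p(y)=\mathbb E_x\phi(y-ax)$. Define the *deficit* of share $i$ by
$$E_i=e_i(X^i,Y^i),\qquad e_i(x,y)=K+i-\Big\lfloor\log_q\frac{\phi(y-ax)}{\bar p(y)}\Big\rfloor .$$
It measures how many message symbols must be supplied before the share can be decoded.

By rotation invariance, the deficits are independent of each other and of $(\xi,M)$, and the variables $E_i-i$ have a common law. Hence $\sum_i\mathbb P(E_i=l)\le1$ for each $l$. The probability that at least $m$ deficits equal $l$ is then at most $1/m!$. So the event
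$$\mathcal E=\big\{\#\{i:E_i=l\}\le\Delta/4\ \text{ for all }0\le l\le K+2\big\}$$
fails with tiny probability.

Put $\nu(l)=\#\{i:E_i\le l\}$. Let $l^*$ be the first $l\in\{1,\dots,K\}$ with $\nu(l-2)<\Delta l$, or $K+1$ if there is none. Call share $i$

- *decoded* if $E_i\le l^*-2$,
- *critical* if $l^*-1\le E_i\le l^*+1$,
- *hidden* if $E_i\ge l^*+2$.

On $\mathcal E$ there are at most $3\Delta/4$ critical shares. Also, for $l^*<l\le K$,
$$\nu(l+1)<\Delta l^*+(l+3-l^*)\Delta/4\le\Delta l. \tag{7}$$

### D.2 Choice of Codebooks

We bound three errors on average over the codebooks. Each is a sum of single-share quantities, so none depends on $\theta$.

**Successive decoding.** At stage $l=1,\dots,K+1$, a decoder knows $f_1,\dots,f_{l-1}$. For each share it lists the messages $m$ that have the known first $l-1$ symbols and satisfy $e_i(\varphi_i(m),Y^i)\le l-2$. If $l\le K$ and at least $\Delta l$ lists are nonempty, it interpolates $f_l$ and continues. Otherwise it stops. Ambiguities are resolved by a fixed rule.

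The codeword of a wrong message is independent of $Y^i$, so its likelihood ratio has mean one. By Markov's inequality it passes the test with probability at most $q^{-(K+i-l+2)}$. There are $q^{K+i-l+1}$ messages with the true prefix. Thus a wrong one passes with probability at most $1/q$ for each pair $(i,l)$.

If this never happens, the decoder recovers $l^*$, the labels $\xi_1,\dots,\xi_{l^*-1}$, the set of decoded shares, and their codewords.

**Covering.** For $e\ge3$, call the first $\min\{e-2,K+i\}$ symbols of $M_i$ its *prefix* and the rest its *mask*. The number of masks is $N_e\ge q^{K+i-e+2}$. Put
$$g_e(x,y)=\phi(y-ax)\mathbf 1\{e_i(x,y)=e\}\ \le\ q^{K+i-e+1}\bar p(y)\ \le\ N_e\bar p(y)/q ,$$
and define the vector $\Psi_e(x,y)=(1,x)\,g_e(x,y)\in\mathbb R^{1+D}$. The covering error of share $i$ is
$$\mathrm{err}_i=\sum_{e\ge3}\mathbb E_{\text{prefix}}\int\Big\|\frac1{N_e}\sum_{\text{masks}}\Psi_e\big(\varphi_i(\text{prefix},\text{mask}),y\big)-\mathbb E_x\Psi_e(x,y)\Big\|\,dy .$$
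Over the random codebook, the mean square of the integrand is at most $(1+D)\,\bar p(y)\,\mathbb E_xg_e(x,y)/q$. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{err}_i\le\sqrt{\frac{1+D}q}\sum_{e\ge3}\sqrt{\mathbb P(E_i=e)}\le Cn\sqrt{D/q}.$$
The last step uses $\mathbb P(E_i=e)\le\min\{1,q^{K+i-e+1}\}$.

**Terminal decoding.** At $a=1$, a wrong codeword $x'$ is nearer to $Y^i$ than the true codeword $x$ with probability at most $e^{-\|x-x'\|^2/8}$. The average of this bound is at most $e^{-D/4+D/32}\le q^{-4n}$. Each codebook has at most $q^{2n}$ words, so nearest-codeword decoding fails with probability at most $1/q$ per share. The $n=\Delta K$ messages determine all labels.

Restrict $a$ to the positive multiples of $1/\lceil q^{1/4}\rceil$ in $(0,1]$. The sum of all these errors over this grid has expectation at most $Cd^Cq^{-1/4}$. Fix codebooks that attain this bound. This proves Proposition D.1(a).

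### D.3 Removing the Hidden Shares

Fix a grid value $a$. The real model can be generated in three stages:

1. Draw $(\xi,M)$ and the deficits $E$ independently.
2. Set $X^i=\varphi_i(M_i)$.
3. Draw each $Y^i$ from $\mathcal N(aX^i,I)$ conditioned on $e_i(X^i,Y^i)=E_i$.

The *ideal model* differs only in stage 2. On $\mathcal E$, it replaces every hidden $X^i$ by a fresh uniform point of the sphere.

Let $O$ consist of $E$, $\xi$, $Y$ and the messages of the shares that are not hidden.

**Lemma D.2.** *For every $\theta$, the vector measure $H\mapsto\mathbb E[(1,X)\mathbf 1\{O\in H\}]$ differs between the real and ideal models by a tiny amount in total variation norm.*

*Proof.* Fix deficits satisfying $\mathcal E$. Replace the hidden shares one at a time, in decreasing order of deficit. Consider the step for share $i$, and let $\mathcal R$ be the set of other shares that have not been replaced. All of them have deficit at most $E_i$.

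Split $M_i$ into prefix and mask with $e=E_i$. A mask position $l\le K$ satisfies $l\ge E_i-1>l^*$. By (7),
$$|\mathcal R|+1\le\nu(E_i)\le\nu(l+1)<\Delta l .$$
So the values of $f_l$ on $\mathcal R\cup\{i\}$ are independent and uniform given $\xi$. The polynomials and the fresh symbols are independent given $\xi$. It follows that the mask of $M_i$ is uniform given $\xi$, the messages in $\mathcal R$, and the prefix of $M_i$.

Under this conditioning, $(X^i,Y^i)$ is independent of the other shares and their observations. The replacement changes the $(1,X^i)$-weighted law of $Y^i$ by the corresponding integral in $\mathrm{err}_i$, divided by $\mathbb P(E_i=e)$. The other coordinates of $X$ have norm at most $\sqrt d$. After averaging over the conditioning and the deficits, this step costs at most $(1+\sqrt d)\,\mathrm{err}_i$. Sum over $i$. □

Two consequences follow. First, the successive decoder also fails with tiny probability in the ideal model, since its success is determined by $O$. Second, the two denoisers $\mathbb E[X\mid Y]$ have tiny $L^1$ distance. Indeed, if $p,p'$ are the densities of $Y$ and $m,m'$ are the denoisers, then
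$$p\,(m-m')=(pm-p'm')+(p'-p)\,m' . \tag{8}$$

### D.4 The Two Actions

Work in the ideal model. Let $\Gamma=(l^*,\xi_1,\dots,\xi_{l^*-1})$ on $\mathcal E$, and let $\Gamma$ be a failure symbol otherwise. The decoder supplies an estimate $\widehat\Gamma(Y)$, with first entry $\widehat l(Y)$. It equals $\Gamma$ except with tiny probability. For convenience, add an unused label $\xi_{K+1}$ with $\theta_{K+1}=0$.

On $\mathcal E$, for every $l$ with $l^*<l\le K$, fewer than $\Delta l$ shares are not hidden, by (7). Their values of $f_l$ are therefore uniform regardless of $\xi$. So for each non-failure value $\gamma$, the law of $(\xi_{l^*},X,Y)$ given $\Gamma=\gamma$ depends on $\theta$ only through $\theta_{l^*}$. Write
$$\mathbb E[X\mid Y=y,\Gamma=\gamma]=F_\gamma(y;\theta_{l^*}),$$
taking the value zero where the conditioning density vanishes. Define
$$m^{\mathrm{hi}}(y)=F_{\widehat\Gamma(y)}\big(y;\theta_{\widehat l(y)}\big),\qquad m^{\mathrm{lo}}(y)=F_{\widehat\Gamma(y)}(y;0).$$

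**Accuracy of $m^{\mathrm{hi}}$.** This is a function of $Y$, so Jensen's inequality gives
$$\mathbb E\big\|\mathbb E[X\mid Y]-m^{\mathrm{hi}}(Y)\big\|\le\mathbb E\big\|\mathbb E[X\mid Y,\Gamma]-m^{\mathrm{hi}}(Y)\big\|\le2\sqrt d\ \mathbb P(\widehat\Gamma\ne\Gamma), \tag{9}$$
which is tiny.

**Accuracy of $m^{\mathrm{lo}}$.** Obtain $X'$ from $X$ by projecting each replaced share onto the line through $Y^i$. Rotational symmetry about that line gives
$$\mathbb E[X\mid Y,E,\xi]=\mathbb E[X'\mid Y,E,\xi].$$
Put $\alpha=a\sqrt{D/(1+a^2)}$. Define a center $\kappa(Y)$ as follows. On each share that the decoder reports as decoded, it is the reported codeword. On every other share, it is $\alpha Y^i/\|Y^i\|$.

The angle between $X^i$ and $Y^i$ has the same law in both models, because its conditional law given $(E,X^i)$ depends only on $E_i$. In the real model, consider the component of $Y^i$ along $X^i$ and the norm of its orthogonal part. By Gaussian concentration, this pair is within $C\sqrt\Delta$ of $\sqrt D\,(a,1)$, except with tiny probability. On that event,
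$$\big|\langle X^i,Y^i\rangle/\|Y^i\|-\alpha\big|\le C\sqrt\Delta .$$
Decoded shares contribute nothing to $X'-\kappa(Y)$ when the decoder succeeds. Adding the critical and hidden shares, we obtain, except with tiny probability,
$$\|X'-\kappa(Y)\|^2\le\tfrac34\Delta\cdot4D+Cn\Delta\le G^2,\qquad G:=C\sqrt K\,\Delta^{3/2}.$$
We take the last constant large enough that $G\ge d^{1/4}$. We always have $\|X'-\kappa(Y)\|\le2\sqrt d$. By Markov's inequality, $\mathbb E[\|X'-\kappa(Y)\|\mid Y,\Gamma]\le2G$ except with tiny probability.

Changing $\vartheta=\theta_{l^*}$ to zero reweights the conditional law given $(Y,\Gamma)$ by a factor $w\propto(1+\vartheta\xi_{l^*})^{-1}$ with conditional mean one. Since $|\vartheta|\le1/2$, we have $|w-1|\le4|\vartheta|$. Moreover,
$$F_\Gamma(Y;0)-F_\Gamma(Y;\vartheta)=\mathbb E[(w-1)X\mid Y,\Gamma]=\mathbb E\big[(w-1)(X'-\kappa(Y))\mid Y,\Gamma\big].$$
Therefore, except with tiny probability,
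$$\|m^{\mathrm{lo}}(Y)-m^{\mathrm{hi}}(Y)\|\le8G\|\theta\|_\infty. \tag{10}$$

**All noise levels.** For $t\ge1$, use the grid value $a$ nearest to $t^{-1/2}$. Define
$$s^{\mathrm{hi},\theta}_t(x)=\frac{m^{\mathrm{hi}}(x/\sqrt t)-x}t,\qquad s^{\mathrm{lo}}_t(x)=\frac{m^{\mathrm{lo}}(x/\sqrt t)-x}t .$$
Rounding $t^{-1/2}$ to $a$ changes the real joint law of $(X,Y)$ by at most $\sqrt d\,q^{-1/4}$ in total variation. By Lemma D.2 and (8), the bounds (9) and (10) transfer to the real model at level $t$, with tiny losses. The score error in (1) is the denoiser error divided by $\sqrt t\ge1$. Markov's inequality now proves Proposition D.1(b) and (c). □

### D.5 Counting the Precise Calls

*Proof of Theorem 4.2.* Put $r=\beta/(16G)\le1/2$. Draw $\varsigma$ uniformly from $\{\pm1\}^K$, and set $\theta=r\varsigma$. Use $s^{\mathrm{lo}}$ for the actions $0,\dots,j$ and $s^{\mathrm{hi},\theta}$ for the others. Since $\beta\ge2e^{-\Lambda}$, this library satisfies Assumption 3.2.

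The policy can be simulated by reading at most one sign of $\varsigma$ per precise call. Put $b=3(rK+\sqrt K)$, let $\psi(v)$ be $v/b$ clipped to $[-1,1]$, and consider the test function
$$H_\varsigma(x)=\psi\Big(\sum_l\varsigma_l\,\widehat\xi_l(x)\Big).$$
Condition on the policy's randomness and the signs it has read. Its output $\widehat X$ is then fixed, and the unread signs are uniform. Their contribution to the sum is symmetric. Since $\psi$ is odd and $1/b$-Lipschitz,
$$\mathbb E\,H_\varsigma(\widehat X)\le\mathbb E\,\mathsf C_{>j}/b. \tag{11}$$

For the target, let $F(p)=\mathbb E\,\psi(\Sigma_K)$, where $\Sigma_K$ is a sum of $K$ independent signs with mean $p$. Then $F(0)=0$. For $0\le p\le r$,
$$F'(p)=\frac K2\,\mathbb E\big[\psi(\Sigma_{K-1}+1)-\psi(\Sigma_{K-1}-1)\big]\ge\frac Kb\,\mathbb P\big(|\Sigma_{K-1}|\le b-1\big)\ge\frac K{2b}.$$
The last step uses $\mathbb E|\Sigma_{K-1}|\le rK+\sqrt K\le(b-1)/2$. By Proposition D.1(a),
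$$\mathbb E\,H_\varsigma(X_1)\ge\frac{rK}{2b}-2e^{-\Lambda}.$$

Validity, (11) and $e^{-\Lambda}\le\varepsilon$ give $\mathbb E\,\mathsf C_{>j}\ge rK/2-4\varepsilon b$. Also
$$rK/b\ge\tfrac16\min\{1,r\sqrt K\},\qquad r\sqrt K\asymp\beta\Lambda^{-3/2}.$$
For a small enough constant in the hypothesis on $\varepsilon$, we conclude that
$$\mathbb E\,\mathsf C_{>j}\ge rK/4\ge c\Lambda^{-9/4}\beta d^{1/4}.$$
This is an average over $\varsigma$, so some instance attains it. □

## E PROOFS FOR SECTION 5

*Proof of Proposition 5.1.* Use Proposition D.1 in dimension $d_\star$. Draw an index $l\in\{1,\dots,K\}$ and a sign $\varsigma$ uniformly. Let $\theta_l=\varsigma/2$, with all other coordinates zero. Take $s^1=s^{\mathrm{hi},\theta}$, and let $s^0$ be the exact score of $\mu_0$.

Write $p^\theta_t$ and $s^\theta_t$ for the noised density and score of $\mu_\theta$. The relative de Bruijn identity states that
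$$\frac d{dt}\mathrm{KL}(p_t^\theta\,\|\,p_t^0)=-\tfrac12\,\mathbb E_{p_t^\theta}\|s^\theta_t-s^0_t\|^2 .$$
By data processing, the integrated error is at most $2\,\mathrm{KL}(\mathrm{Ber}(3/4)\,\|\,\mathrm{Ber}(1/2))<1$.

Validity gives $\mathbb E[\varsigma\,\widehat\xi_l(\widehat X)]\ge1/2-4\varepsilon\ge1/4$. Runs that never read coordinate $l$ contribute zero to this expectation. So coordinate $l$ is read with probability at least $1/4$.

Until it is read, the run agrees with the run for $\theta=0$, which is independent of $l$. It is therefore read within the first $K/8$ precise calls with probability at most $1/8$. With probability at least $1/8$, more than $K/8$ precise calls are made. Hence $\mathbb E\,\mathsf C_{>0}\ge K/64$. □

*Proof of Proposition 5.2.* Run the policy of Section 4.1 with $L^2$ in place of $d_\star$ and with $\pi_j=\Lambda^2r_j/n$. The potential in Lemma B.1(c) now satisfies $\nabla^2\Phi\succeq(1-\rho L)I\succeq I/2$. A centered $\frac12$-strongly log-concave vector is sub-Gaussian with variance proxy $2$. Given $W$, this applies to
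$$Z-\mathbb E[Z\mid W]=Z+\sqrt u\,s(W).$$
For $f=s^j-s^{j-1}$, definition (2) gives
$$D_j=\tfrac\pi2\langle f(U),\dot U\rangle-2\sqrt h\,\Big\langle f(W),\ Z+\tfrac{\sqrt u}2\big(s^j(W)+s^{j-1}(W)\big)\Big\rangle .$$
When the certificates hold, the second argument of the last inner product is within distance $\beta_0\sqrt\rho\le1$ of $Z+\sqrt u\,s(W)$. We may therefore add the bounds $|D_j|\le Cr_j\sqrt\Lambda$, for $j\ge1$, to the event $\mathcal G$.

Then (6) holds for the new $\pi_j$. The accuracy proof is unchanged, since it never used the bound on $\mathrm{mmse}$. Each of the $N\le C\Lambda^2L$ blocks makes at most $C\Lambda^2r_j$ expected calls to $s^j$, and at most $C\Lambda^2B^2$ to $s^0$. Substituting $r_j=\beta_{j-1}(\Lambda L)^{-1/2}$ and $B=C_1d/L$, and summing over precisions, gives both counts. □
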